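# Optimal on-line learning of a discrete perceptron with a limited synaptic depth

Claude

*Autonomous unpublished manuscript*

## Abstract

A perceptron whose $N$ weights are drawn independently from a fixed, centered distribution on a finite alphabet is learned from $\alpha N$ Gaussian examples, each seen once. The student may use any time-dependent update rule. It has only $L^N$ memory states, which it may distribute freely among its synapses. For $L=N^{\mu/2+o(1)}$ and every $\mu$, we determine the optimal learning curve and the sharp threshold $\alpha_c(\mu)$ for perfect learning as $N\to\infty$. Both are given by a control problem for a single weight that may be observed with probability at most $\mu$ at any time. The Bayesian on-line learning curve is attained if and only if $\mu\ge1$, so the crossover lies at depth $N^{1/2+o(1)}$. For the Ising teacher we solve the control problem: the student should always train the fraction $\mu$ of synapses about which it is least certain.

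## I. Introduction

A discrete perceptron is usually trained through a continuous precursor, which is clipped when a prediction is needed. Rosen-Zvi and Kanter [1] analyzed this method for teachers with finitely many weight values and found perfect learning at $\alpha$ of order $\sqrt{\ln N}$. Their motivation was to understand how the depth of the weights limits learning in biological and digital devices. In such a device, however, the precursor has a finite depth too.

Kinzel and Urbanczik [2] asked what can be learned on-line when the whole student has $L^N$ states. They showed that Hebbian learning needs $L$ of order $\sqrt N$, and they expected that no algorithm improves on this scaling. The same scale appears in [1] and in algorithms with hidden synaptic states [3]. With unlimited precision, the reference point is the optimized rule of Kinouchi and Caticha [4] and its Bayesian version [5,6], which learns an Ising teacher at $\alpha\approx4.4$.

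Lower bounds for arbitrary rules come from the theory of streaming algorithms. Braverman, Garg and Woodruff [7] showed that tracking random sums costs logarithmic memory per sum. Wu, Wang and Deng [8] obtained a corresponding bound, up to constants, for Gaussian mean estimation. Other bounds concern nearly quadratic memory [9]. These results do not give a learning curve or identify the best use of a small memory.

Here we answer both questions for Gaussian inputs and a fixed teacher alphabet. Only the total number of states is restricted, and the rule may depend on time. Put $\mu=\lim 2\ln L/\ln N$ and assume $\ln L=o(N)$. The results are:

(a) For every $\mu$, the number of examples needed for a given generalization error is, to leading order, the value of a single-weight control problem. The lower bound holds for all algorithms.

(b) Perfect learning has a sharp threshold $\alpha_c(\mu)$, finite for every $\mu>0$. For $\mu=0$, no nonzero overlap is possible at finite $\alpha$.

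(c) The optimal curve is independent of $\mu$ for $\mu\ge1$ and strictly worse for every $\mu<1$. In this model, $\sqrt N$ is therefore the depth needed for optimal learning, while any positive power of $N$ suffices for perfect learning at finite $\alpha$.

(d) For the Ising teacher, training the least confident synapses is optimal at all times simultaneously. Moreover, $\mu\alpha_c(\mu)$ tends to an explicit constant as $\mu\to0$.

Section II defines the model. Section III introduces the order parameters and states the main theorem. Sections IV and V prove the lower bound, and Section VI constructs matching algorithms. Section VII locates the crossover, Section VIII treats the Ising teacher, and Section IX concludes.

## II. The Model

### A. The Architecture

Let $\pi_0$ be a distribution with full support on a finite set $\mathcal A\subset\mathbb R$, with mean $0$ and variance $1$. Both are independent of $N$. After rescaling, this covers every teacher of fixed depth in [1].

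The teacher weights $W_1,\dots,W_N$ are independent with law $\pi_0$. The inputs $\xi^t$, $t\le\lfloor\alpha N\rfloor$, are independent with the standard Gaussian law $\gamma$ on $\mathbb R^N$, and
$$y^t=\operatorname{sign}(W\cdot\xi^t).$$
Whenever the direction of a zero vector is needed, we use the first basis vector.

The overlap $\rho$ of a student $\hat W\in\mathbb R^N$ is the cosine of its angle with $W$. Its generalization error is $\arccos(\rho)/\pi$. Learning is *perfect* if $\hat W=W$.

### B. Dynamics of the Memory

A *learner of depth $L$* keeps a state in a set of at most $L^N$ elements and updates it by
$$S_t=f_t(S_{t-1},\xi^t,y^t).$$
Its output is a function of the last state. All these maps are arbitrary and may use randomness independent of the teacher and the examples. Only the memory kept between examples is counted. We assume
$$\frac{2\ln L}{\ln N}\to\mu\in[0,\infty],\qquad \ln L=o(N).\tag{1}$$

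Given $W$, the vector $z^t=y^t\xi^t$ has density $2\cdot\mathbf 1\{W\cdot z>0\}$ with respect to $\gamma$, and $y^t$ is an independent fair sign. We may therefore treat the $z^t$ as the examples and the signs as part of the learner's randomness.

Information is measured in nats. Constants $C,c$ may depend on $\pi_0$, $\alpha$ and the target overlap.

## III. The Order Parameters

### A. A Single Weight

We use two standard facts about the observation $Z_t=tW+\beta_t$ of a bounded random vector in independent Brownian noise. Both also hold conditionally on side information.

The first is the filtering equation [10],
$$d\,\mathbb E_tF(W)=\operatorname{Cov}_t(F(W),W)\cdot d\tilde\beta_t.\tag{2}$$
The subscript denotes conditioning on the observations up to time $t$, and $\tilde\beta_t=Z_t-\int_0^t\mathbb E_rW\,dr$ is a Brownian motion. The second is the I-MMSE identity [11],
$$\frac{d}{dt}I(W;Z_t)=\tfrac12\,\mathbb E\operatorname{tr}\operatorname{Cov}_t(W).\tag{3}$$

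Let $\Delta$ be the simplex of distributions on $\mathcal A$. Write $m(\pi)$ and $\operatorname{var}(\pi)$ for the mean and variance of $\pi\in\Delta$. Let $K_t(\pi,\cdot)$ be the law of the posterior of $w\sim\pi$ after observing $\sqrt t\,w+G$, with $G$ standard Gaussian. Put
$$v(\pi)_a=\pi_a(a-m(\pi)),\qquad \mathcal Df=\tfrac12\nabla^2f[v,v].$$
By Bayes' formula, $K_t$ preserves smooth functions on $\Delta$. By (2), $\partial_tK_tf=K_t\mathcal Df=\mathcal DK_tf$. In particular, $\mathcal D(m^2)=\operatorname{var}^2$.

The order parameters are two measures on $\Delta$. The first is the distribution of the posteriors over the synapses. The second is the part of that distribution being trained.

**Definition.** A *$\mu$-flow* is a measurable family of probability measures $p_t$ and measures $\nu_t$ on $\Delta$ such that $0\le\nu_t\le p_t$ and $\nu_t(1)\le\mu$ for almost every $t$, and
$$p_t(f)=f(\pi_0)+\Gamma_t(\mathcal Df),\qquad \Gamma_t=\int_0^t\nu_r\,dr,\tag{4}$$
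for all $t$ and all smooth $f$. We write $Q(t)=p_t(m^2)$.

By Itô's formula, any adapted rule that observes a single weight with probability at most $\mu$ at each time gives a $\mu$-flow. Since $\operatorname{var}+m^2$ is linear in $\pi$, every flow satisfies $p_t(\operatorname{var})=1-Q(t)$.

The parameter $t$ measures signal-to-noise ratio. It is converted into a number of examples by
$$J(q)=\sqrt{\frac{2}{\pi(1-q)}}\;\mathbb E\,\psi(\sqrt q\,G),\qquad \psi=\phi/\Phi,$$
where $\phi$ and $\Phi$ are the Gaussian density and distribution function. The function $\psi$ is convex [12], so $J$ is strictly increasing. Also $J(q)\asymp(1-q)^{-1/2}$. We extend $1/J$ continuously by zero to $q\ge1$.

For $0<q<1$, define
$$A_\mu(q)=\inf\left\{\int_0^s\frac{dt}{J(Q(t))}:\ \mu\text{-flows and times }s\text{ with }Q(s)\ge q\right\},\tag{5}$$
with $\inf\emptyset=\infty$. We call the integral the *cost* of the flow. Let $\alpha_c(\mu)=\lim_{q\uparrow1}A_\mu(q)$.

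**Theorem 1.** *In the model of Section II, assume (1) and let $0<q<1$.*

1. *If $\alpha<A_\mu(q)$, every sequence of learners of depth $L$ has $\mathbb P(\rho\ge\sqrt q)\to0$.*
2. *If $\alpha>A_\mu(q)$, some such sequence has $\mathbb P(\rho\ge\sqrt q)\to1$.*
3. *The largest achievable probability of perfect learning tends to $0$ for $\alpha<\alpha_c(\mu)$ and to $1$ for $\alpha>\alpha_c(\mu)$.*

Two operations on flows will be useful.

- *Slowing.* For $0<\theta<1$, the pair $(p_{\theta t},\theta\nu_{\theta t})$ is a $\theta\mu$-flow. Its cost is the original cost divided by $\theta$.
- *Continuation.* For $0<\mu\le1$, a flow can be continued after time $s$ by $p_{s+t}=p_sK_{\mu t}$ and $\nu=\mu p$. Then $Q'=\mu\,p(\operatorname{var}^2)\ge\mu(1-Q)^2$.

**Lemma 1.** *For every flow, every $\delta>0$ and every bounded measurable $f\ge0$,*
$$\Gamma_{t+\delta}(f)\le\Gamma_t(K_\delta f)+\int_0^\delta K_rf(\pi_0)\,dr.$$

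*Proof.* It suffices to consider smooth $f$. By (4), the Lipschitz function $r\mapsto\Gamma_{t+r}(K_{\delta-r}f)$ has derivative
$$(\nu_{t+r}-p_{t+r})(K_{\delta-r}f)+K_{\delta-r}f(\pi_0).$$
The first term is nonpositive. Integrate over $[0,\delta]$. ∎

### B. A Block of Examples

Let $z_1,\dots,z_B$ be fresh examples, with $B/N\to\epsilon>0$. Let $a$ be a vector determined before the block, with direction $\hat a$, and put $\bar q=|a|^2/N$. Call $a$ *calibrated* if
$$\hat a\cdot W/\sqrt N-\sqrt{\bar q}\to0\quad\text{in probability}.$$
Fix $q<1$ and work on the event $\bar q\le q$. Using the modulation function of [4], define
$$h_j=\frac{a\cdot z_j}{\sqrt{N(1-\bar q)}},\qquad
U=\sqrt{\epsilon J(\bar q)}\,a+\frac{\sum_j\psi(h_j)z_j}{\sqrt{B(1-\bar q)J(\bar q)}}.\tag{6}$$

Choose a unit vector $\hat b\perp\hat a$ such that the teacher's direction lies in their plane and $\hat b\cdot W\ge0$. Let $\zeta_j$ be $z_j$ with its planar component replaced by a fresh standard Gaussian one. Given $W$, the past and the original planar components, the $\zeta_j$ are independent with law $\gamma$. Hence
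$$G^0=\sum_jc_j\zeta_j,\qquad c_j=\frac{\psi(h_j)}{(\sum_l\psi(h_l)^2)^{1/2}},\tag{7}$$
has law $\gamma$ and is independent of $W$ and the past.

**Lemma 2.** *If $a$ is calibrated, then $U-\sqrt{\epsilon J(\bar q)}\,W-G^0$ has mean squared norm $o(N)$ on the event $\bar q\le q$.*

*Proof.* The planar moments are continuous functions of $\bar q$ and of the cosine between $\hat a$ and $W$. This cosine is $\sqrt{\bar q}+o(1)$ in probability.

When the cosine equals $\sqrt{\bar q}$, the variable $\hat a\cdot z$ has density $2\Phi(h)$ relative to a standard Gaussian. Given this variable, $x=\hat b\cdot z$ is a standard Gaussian conditioned on $x>-h$. Direct integration gives
$$\mathbb E[x\mid h]=\psi(h),\qquad \mathbb E\psi(h)^2=(1-\bar q)J(\bar q),\qquad \mathbb E[\psi(h)\,\hat a\cdot z]=0.\tag{8}$$

The planar part of the fraction in (6) therefore has conditional variance $O(1)$ and conditional mean
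$$\sqrt{B(1-\bar q)J(\bar q)}\;\hat b+o(\sqrt N)=\sqrt{\epsilon J(\bar q)}\,(W-a)+o(\sqrt N),$$
with errors in $L^2$. The remaining part is $G^0$ times a factor tending to $1$ in $L^2$, minus a planar vector of mean squared norm $O(1)$. ∎

## IV. Limited Memory

We show that a learner retains at most a fraction $\mu$ of the variance of $G^0$. We then show that it learns essentially nothing from a block beyond what $U$ contains.

### A. Storing a Sum

The next lemma adds up the information that one state holds about all earlier inputs, as in [7]. We need its exact constant.

**Lemma 3.** *Let $\zeta_1,\dots,\zeta_B$ be independent with law $\gamma$. Let $S_0$ be fixed, and let each $S_j=f_j(S_{j-1},\zeta_j)$ take at most $e^M$ values. If $\sum_jc_j^2=1$, $\max_jc_j^2\le\omega$ and $\eta>e\omega$, then*
$$V:=\mathbb E\Big|\mathbb E\Big[\sum_jc_j\zeta_j\,\Big|\,S_B\Big]\Big|^2\le\frac{2M(1+\eta)}{\ln(\eta/\omega)-1}.$$

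*Proof.* Let $F$ be the inner conditional expectation, and let $F_j=\mathbb E[F\mid\zeta_1,\dots,\zeta_j]$. Then $F_j$ is a function of $S_j$. Put
$$g_j=\mathbb E|F_j-F_{j-1}|^2,\qquad d_j=\mathbb E[F\cdot\zeta_j],$$
so that $V=\sum_jg_j=\sum_jc_jd_j$.

A distribution with mean $b$ has relative entropy at least $|b|^2/2$ from $\gamma$. The chain rule therefore gives, for every $l$,
$$2M\ge2\sum_{j\le l}I(S_l;\zeta_j\mid\zeta_{<j})\ge\sum_{j\le l}\mathbb E\big|\mathbb E[\zeta_j\mid S_l,\zeta_{<j}]\big|^2.$$
The vector $F_l-F_{j-1}$ is a function of $(S_l,\zeta_{<j})$. Applying $|b|^2\ge2b\cdot b'-|b'|^2$ with $b'=\theta_j(F_l-F_{j-1})$ yields
$$2M\ge\sum_{j\le l}\big[2\theta_jd_j-\theta_j^2(g_j+\dots+g_l)\big]$$
for all real $\theta_j$.

Let $t_j=c_1^2+\dots+c_j^2$. For $t\in[0,1+\eta]$, take the largest $l$ with $t_l\le t$. Set $\theta_j=c_j/(t-t_j)$ if $t-t_j\in[\omega,\eta]$, and $\theta_j=0$ otherwise. For each $i$ and $u$, the sum of $c_j^2$ over $j\le i$ with $t_i-t_j\le u$ is at most $u+\omega$. Integrating over $t$ thus gives
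$$2M(1+\eta)\ge V\int_\omega^\eta\Big(\frac2u-\frac{u+\omega}{u^2}\Big)du\ge V\big(\ln(\eta/\omega)-1\big).\qquad∎$$

### B. Side Information

We remove posterior correlations by the pinning method [13]. Fix a small $\kappa>0$ and introduce two independent devices. Neither is given to the learner.

The first is $Y=(\lambda,\sqrt\lambda\,W+G^Y)$, where $\lambda$ is uniform on $[0,\kappa]$ and $G^Y\sim\gamma$.

The second is a uniformly random set $R$ of $r$ synapses. The size $r\in[\kappa N,N]$ has probability $1/(r\Theta)$, where the normalizer $\Theta$ tends to $\ln(1/\kappa)$. We reveal $R$ and the weights outside it. Brackets $\langle\cdot\rangle$ denote the average over $i\in R$, and $e_i\in\Delta$ is the point mass at $W_i$.

**Lemma 4.** *If $(W,X,X')$ is independent of $(\lambda,G^Y)$, then*
$$\mathbb E\operatorname{tr}\big[\operatorname{Cov}(W\mid X,Y)^2\big]\le N/\kappa,\tag{9}$$
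$$\mathbb E\big|\mathbb E[W\mid X,X',Y]-\mathbb E[W\mid X,Y]\big|^2\le2I(W;X'\mid X)/\kappa.\tag{10}$$
*If $(W,X,X')$ is independent of $R$, and $\mathcal G=\sigma(X,R,W_{R^c})$, then*
$$\mathbb E\Big\langle\sum_{j\ne i}\|\operatorname{Cov}(e_i,e_j\mid\mathcal G)\|_F^2\Big\rangle\le1/\Theta,\tag{11}$$
$$\mathbb E\big\langle|\mathbb E[e_i\mid\mathcal G,X']-\mathbb E[e_i\mid\mathcal G]|^2\big\rangle\le\frac{2I(W;X'\mid X)}{\kappa N\Theta}.\tag{12}$$

*Proof.* The mean squared error of $W$ is at most $N$. By (2), its derivative in $\lambda$ is $-\mathbb E\operatorname{tr}[\operatorname{Cov}^2]$. This proves (9).

Let $Y_\kappa$ be the observation at $\lambda=\kappa$. By (3), the left side of (10) equals
$$\frac2\kappa\big[I(W;Y_\kappa\mid X)-I(W;Y_\kappa\mid X,X')\big]=\frac2\kappa I(X';Y_\kappa\mid X).$$
Data processing gives (10).

Now realize $R$ as the first $r$ entries of a random permutation. Let $b_r\in[0,1]$ be the mean squared error of $e_i$ for the first entry $i$, given the information at size $r$. By Cauchy–Schwarz, revealing $W_j$ lowers this error by at least $\mathbb E\|\operatorname{Cov}(e_i,e_j\mid\mathcal G)\|_F^2$. At size $r$, the left side of (11) is therefore at most $r(b_r-b_{r-1})$. Its average over $r$ telescopes to at most $1/\Theta$.

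Finally, reveal the weights in the reverse order of the permutation. The chain rule writes $I(W;X'\mid X)$ as the sum, over $r=1,\dots,N$, of the conditional information between $X'$ and one random unrevealed weight. Each size has probability at most $1/(\kappa N\Theta)$. Pinsker's inequality gives (12). ∎

### C. What a Block Can Teach

Fix $q<1$ and a deterministic learner. Divide the examples into $n$ blocks of length $B=\lceil\epsilon N\rceil$, where $\epsilon=\alpha/n<1$. The learner idles on any surplus examples. Define
$$\mathcal F_k=\sigma(Y,S_0,S_B,\dots,S_{kB}),\qquad a_k=\mathbb E[W\mid\mathcal F_k],\qquad q_k=|a_k|^2/N.$$
By (9), every $\mathcal F_k$-measurable unit vector $b$ satisfies
$$\mathbb E\,(b\cdot(W-a_k))^2\le\sqrt{N/\kappa}.\tag{13}$$
In particular, $a_k$ is calibrated.

On the event $E_k=\{q_k<q\}$, apply (6) and (7) to the next block with $a=a_k$. With a fresh $G'\sim\gamma$, put
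$$\sigma_k=\epsilon(1-\epsilon)J(q_k),\qquad G=\sqrt{1-\epsilon}\,G^0+\sqrt\epsilon\,G',\qquad Z=\sqrt{\sigma_k}\,W+G.$$
Given $\mathcal F_k$, the vector $Z$ is an exact Gaussian observation of $W$. In estimates concerning this block, expectations and conditional informations are integrated over $E_k$ only.

**Lemma 5.** *For a constant $C_\kappa$ independent of $\epsilon$,*
$$I(W;S_{(k+1)B}\mid\mathcal F_k,Z)\le C_\kappa\epsilon^{9/8}N+o(N).$$

*Proof.* All informations below are conditional on $\mathcal F_k$. Write $\mathbf z$ for the block. Let $T$ consist of $S_{(k+1)B}$ and the rounding $U^\#$ of $U$ to the grid $N^{-1}\mathbb Z^N$. By (1),
$$H(T)\le N\ln L+O(N\ln N)=o(N^2).$$
We first prove
$$I(W;T)\le\tfrac12B\,\mathbb E[(1-q_k)J(q_k)]+C_\kappa\epsilon^{9/8}N+o(N).\tag{14}$$

*Step 1: replicas.* Choose $\ell\to\infty$ with $\ell=o(N)$ and $H(T)/\ell=o(N)$. Draw $W^1,\dots,W^\ell$ independently from the posterior given $(\mathcal F_k,\mathbf z)$. Subadditivity of entropy gives
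$$I(W^{1..\ell};\mathbf z)\le H(T)+\ell\,I(W;\mathbf z\mid T).$$
Since $T$ is a function of the block and $\mathcal F_k$,
$$I(W;T)\le I(W;\mathbf z)-\ell^{-1}I(W^{1..\ell};\mathbf z)+o(N).\tag{15}$$
Using the probability measure $2\Phi(h)\,d\gamma$ as a reference for each example, we also have
$$I(W;\mathbf z)\le-B\,\mathbb E\ln\Phi(h).\tag{16}$$

*Step 2: a test function.* Let $\Lambda=\epsilon^{-1/8}$, let $g$ be a scalar standard Gaussian, and write $x_-=\max(-x,0)$. Define
$$\tilde\Phi(h)=\mathbb E\,e^{-\Lambda(h+g)_-},\qquad\tilde\psi=(\ln\tilde\Phi)',$$
$$F_h(x)=-\Lambda(h+x)_--\tilde\psi(h)x+\tfrac12\tilde\psi(h)^2-\ln\tilde\Phi(h).$$
The function $\tilde\Phi$ is log-concave, being a convolution of log-concave functions. Also $0\le\tilde\psi\le\Lambda$, so $F_h$ is $\Lambda$-Lipschitz. For every $x$, with $d=x-\tilde\psi(h)$, concavity gives
$$\mathbb E\,e^{F_h(x+g)}=e^{-\tilde\psi(h)d}\,\frac{\tilde\Phi(h+d)}{\tilde\Phi(h)}\le1.\tag{17}$$

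Fix the replicas, take $z\sim\gamma$, and set
$$x^b=\frac{(W^b-a_k)\cdot z}{\sqrt{N(1-q_k)}}.$$
Given $\hat a_k\cdot z$, these variables are jointly Gaussian. Let $\Omega$ be their covariance, and let $D=\operatorname{tr}(\mathrm{Id}-\Omega)_+$.

Add independent centered Gaussian noise of covariance $(\mathrm{Id}-\Omega)_+$. The resulting covariance is at least $\mathrm{Id}$, so the vector is a random shift of independent standard Gaussians, and (17) applies to each coordinate. The added noise has expected $\ell^1$ norm at most $\sqrt{\ell D}$. The Lipschitz property and Jensen's inequality give
$$\ln\mathbb E_\gamma\exp\sum_bF_h(x^b)\le\Lambda\sqrt{\ell D}.$$

The law of $\mathbf z$ given the replicas has mean relative entropy at most $I(W^{1..\ell};\mathbf z)+B\ln2$ from $\gamma^{\otimes B}$. The variational formula for relative entropy therefore yields
$$I(W^{1..\ell};\mathbf z)\ge\ell B\,\mathbb EF_h(x)-B\ln2-B\Lambda\,\mathbb E\sqrt{\ell D}.\tag{18}$$
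Here $(h,x)$ is computed from the true teacher and one example, because each $(W^b,\mathbf z)$ has the law of $(W,\mathbf z)$.

For the true teacher, $h+x\ge0$. At the limiting planar law in (8),
$$\mathbb E[\tilde\psi x-\tilde\psi^2/2]\le\tfrac12\mathbb E\psi^2,\qquad
\mathbb E\ln\frac{\tilde\Phi}{\Phi}\le2\sup(\tilde\Phi-\Phi)\le\frac1\Lambda.$$
Calibration, $|W|^2/N\to1$ and continuity now give
$$\mathbb E[-\ln\Phi(h)-F_h(x)]\le\tfrac12\mathbb E[(1-q_k)J(q_k)]+\Lambda^{-1}+o(1).\tag{19}$$

*Step 3: the covariance.* Let $a'=\mathbb E[W\mid\mathcal F_k,\mathbf z]$. Let $\Omega'$ be the Gram matrix of the vectors $(W^b-a')/\sqrt{N(1-q_k)}$. The positive semidefinite matrices $\Omega$ and $\Omega'$ differ by rank at most four. Eigenvalue interlacing and the triangle inequality for the trace norm give
$$D\le4+\sum_b|1-\Omega'_{bb}|+\sqrt\ell\,\|\Omega'_{\rm off}\|_F,$$
where $\Omega'_{\rm off}$ is the off-diagonal part. By (9), $\mathbb E\|\Omega'_{\rm off}\|_F^2\le C_\kappa\ell^2/N=o(\ell)$.

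For the diagonal, write
$$|W^b-a'|^2-N(1-q_k)=(|W^b|^2-N)-2a'\cdot(W^b-a')+(|a_k|^2-|a'|^2).$$
The first two terms are $o(N)$ in $L^1$, by the law of large numbers and (9). A block carries at most $B\ln2$ nats, so (10) gives $\mathbb E|a'-a_k|^2\le2B\ln2/\kappa$. The last term is thus at most $C_\kappa\sqrt\epsilon\,N$ in $L^1$. Hence
$$\mathbb ED/\ell\le C_\kappa\sqrt\epsilon+o(1).$$
Together with (15), (16), (18) and (19), this proves (14).

*Step 4: comparison with $Z$.* By Lemma 2,
$$Z=\sqrt{1-\epsilon}\,(U^\#+e)+\sqrt\epsilon\,G',\qquad\mathbb E|e|^2=o(N).$$
The capacity bound for a Gaussian channel gives $I(W;Z\mid T)\le\mathbb E|e|^2/(2\epsilon)=o(N)$.

By (10), a Gaussian observation with signal-to-noise ratio at most $\epsilon J(q)$ lowers the mean squared error by at most $C_\kappa\epsilon N$. Thus (3) gives
$$I(W;Z)\ge\tfrac12N\,\mathbb E[\sigma_k(1-q_k)]-C_\kappa\epsilon^2N-o(N).$$
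Insert these two bounds and (14) into
$$I(W;T\mid Z)=I(W;T)+I(W;Z\mid T)-I(W;Z).$$
The leading terms cancel, and the lemma follows. ∎

## V. The Lower Bound

We now extract a flow from an arbitrary learner. Let
$$\mathcal G_k=\sigma(\mathcal F_k,R,W_{R^c}),\qquad\pi_{i,k}=\mathbb E[e_i\mid\mathcal G_k].$$
With $G$ the noise vector of the next block, put
$$\hat G_i=\mathbb E[G_i\mid\mathcal G_{k+1}],\qquad u_{i,k}=\mathbb E[\hat G_i^2\mid\mathcal G_k]\in[0,1].$$
The number $u_{i,k}$ measures how much of the observation of synapse $i$ is retained.

**Lemma 6.** *On $E_k$, we have $\mathbb E(\langle u_{i,k}\rangle-\mu)_+\to0$, and*
$$\mathbb E\big\langle|\pi_{i,k+1}-\pi_{i,k}-\sqrt{\sigma_k}\,v(\pi_{i,k})\hat G_i|^2\big\rangle\le\epsilon\big(C/\Theta+C_\kappa\epsilon^{1/8}\big)+o(1).\tag{20}$$

*Proof.* The first claim is trivial for $\mu\ge1$. For $\mu<1$, condition on $W$, $\mathcal F_k$ and the planar components of the block. The state then evolves as a function of the $\zeta_j$.

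The variable $\hat a_k\cdot z$ has density at most $2\phi$, and $0<\psi(h)\le1+|h|$. Hence $\max_jc_j^2\le(\ln N)^2/N$ with probability $1-o(1)$, uniformly in $W$ and on $E_k$. Apply Lemma 3 with $M=N\ln L$ and $\eta=1/\ln N$. On the exceptional event, use $V\le N$.

By Jensen's inequality, the numbers
$$b_i=\mathbb E\big[\mathbb E[G_i\mid W,\mathcal F_{k+1}]^2\,\big|\,W,\mathcal F_k\big]\in[0,1]$$
sum to at most $(\mu+o(1))N$. They are independent of $R$, so $\mathbb E(\langle b_i\rangle-\mu)_+\to0$. Another use of Jensen's inequality gives $u_{i,k}\le\mathbb E[b_i\mid\mathcal G_k]$, proving the first claim.

For (20), use an independent Brownian bridge to realize $Z$ as the endpoint of $Z_t=t\sqrt{\sigma_k}\,W+\beta_t$, $0\le t\le1$. Let $\pi_i(t)$ be the posterior given $\mathcal G_k$ and this process up to time $t$. By (2),
$$d\pi_i=\sqrt{\sigma_k}\Big[v(\pi_i)\,d\tilde\beta_i+\sum_{j\ne i}\operatorname{Cov}_t(e_i,W_j)\,d\tilde\beta_j\Big].$$
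We estimate in mean square, averaged over $i\in R$. By (11) and the Itô isometry, the sum over $j\ne i$ contributes at most $C\epsilon/\Theta$. The whole increment has mean square $O(\epsilon)$, so freezing $v(\pi_i)$ at its initial value costs $O(\epsilon^2)$. Finally, $\tilde\beta_i(1)=G_i+O(\sqrt\epsilon)$. Therefore
$$\mathbb E\big\langle|\mathbb E[e_i\mid\mathcal G_k,Z]-\pi_{i,k}-\sqrt{\sigma_k}\,v(\pi_{i,k})G_i|^2\big\rangle\le C\epsilon(1/\Theta+\epsilon).$$

Apply (12) with $X=(\mathcal F_k,Z)$ and $X'=S_{(k+1)B}$, replacing $Z$ and $X'$ by constants outside $E_k$. By Lemma 5, conditioning also on the new state changes the posteriors by at most $C_\kappa\epsilon^{9/8}+o(1)$ in mean square. Taking conditional expectations given $\mathcal G_{k+1}$ proves (20). ∎

**Proof of Theorem 1, part 1.** Suppose that $\mathbb P(\rho\ge\sqrt q)$ stays bounded away from zero along a subsequence. By fixing their randomness, we may assume that the learners are deterministic. We will construct a flow reaching $q$ at cost at most $\alpha$.

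Call an error *negligible* if it tends to zero in probability when $N\to\infty$, then $\epsilon\to0$, and then $\kappa\to0$.

Let $\tau$ be the first $k$ with $q_k\ge q$, or $n$ if there is none. Put $t_k=\sum_{j<k}\sigma_j$ and $s=t_\tau\le\alpha J(q)$. For $k<\tau$ and $t_k\le t<t_{k+1}$, define
$$p_t(f)=\langle f(\pi_{i,k})\rangle,\qquad\nu_t(f)=\langle u_{i,k}f(\pi_{i,k})\rangle.$$
For $t\ge s$, use the posteriors at index $\tau$ and set $\nu_t=0$. Then $0\le\nu_t\le p_t$. By Lemma 6, $\sup_t(\nu_t(1)-\mu)_+$ is negligible.

*The evolution equation.* Fix a polynomial $f$. Write $\pi_{i,k+1}-\pi_{i,k}=d_i+r_i$, where $d_i=\sqrt{\sigma_k}\,v(\pi_{i,k})\hat G_i$. Since the total increment is bounded, Taylor's formula gives
$$\begin{aligned}\langle f(\pi_{i,k+1})-f(\pi_{i,k})\rangle={}&\langle\nabla f(\pi_{i,k})\cdot(d_i+r_i)\rangle+\sigma_k\langle\hat G_i^2\,\mathcal Df(\pi_{i,k})\rangle\\&+O\big(\langle|d_i|^3+|d_i||r_i|+|r_i|^2\rangle\big).\end{aligned}$$

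The first term is the conditional expectation, given $\mathcal G_{k+1}$, of $\langle\nabla f(\pi_{i,k})\cdot(e_i-\pi_{i,k})\rangle$. By (11) and Cauchy–Schwarz, its mean square is $O((\kappa N)^{-1/2})$.

In the second term, replacing $\hat G_i^2$ by $u_{i,k}$ leaves martingale differences of variance $O(\epsilon^2)$. By Doob's inequality, their largest partial sum is $O(\sqrt\epsilon)$ in $L^2$.

The sum of the remainders over $k<\tau$ is negligible by (20). At $k=0$, the posterior of $i\in R$ uses only its own coordinate of $Y$, so $p_0(f)-f(\pi_0)$ is negligible too. Thus (4) holds up to a negligible error, uniformly in $t$.

*The overlap and the cost.* By (13) and the independence of $R$, both $\langle a_{k,i}W_i\rangle$ and $\langle a_{k,i}^2\rangle$ equal $q_k+o(1)$ in $L^1$. Condition the first on $\mathcal G_k$ and use $m^2\ge2am-a^2$. This gives
$$p_{t_k}(m^2)\ge q_k-o(1),\qquad k\le\tau.$$
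Equation (13) also gives $\rho\le\sqrt{q_n}+o(1)$ in probability. On the success event we therefore have $p_s(m^2)\ge q-o(1)$. Since $1/J$ is continuous and nonincreasing,
$$\int_0^s\frac{dt}{J(p_t(m^2))}\le\sum_{k<\tau}\frac{\sigma_k}{J(q_k)}+o(1)\le\alpha+o(1).$$

*The limit.* The success probability is bounded below. We can therefore choose a sequence of parameters and successful outcomes along which all these errors vanish, for every monomial $f$. Pass to a subsequence on which $s$ converges and $\nu_t\,dt$ converges weakly on the compact set $[0,\alpha J(q)]\times\Delta$.

The limit has the form $\nu_t\,dt$ with $\nu_t(1)\le\min(\mu,1)$. By the approximate equation (4), $p_t(f)$ converges uniformly in $t$ for every polynomial $f$. The limits satisfy $\nu_t\le p_t$ almost everywhere. They satisfy (4) for polynomials, and hence for smooth functions by approximation.

We have obtained a $\mu$-flow that reaches $q$ at cost at most $\alpha$. Thus $A_\mu(q)\le\alpha$. ∎

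## VI. Learning with a Partial Precursor

The matching algorithm keeps a coarse record for every synapse. It lends counters of depth $N^{1/2+o(1)}$ to the synapses currently being trained. Put $\mu_0=\min(\mu,1)$.

### A. Choosing the Synapses

A *schedule* is an experiment on one weight $w\sim\pi_0$, with finitely many rounds $k=0,\dots,n-1$. Its record initially contains a private random number. In round $k$, a function $\chi_k\in\{0,1\}$ of the record decides whether a fresh observation $\sqrt\delta\,w+G_k$ is appended. Write
$$\tilde q_k=\mathbb E\big(\mathbb E[w\mid\text{record before round }k]\big)^2<1,$$
with $\tilde q_n$ referring to the final record.

**Lemma 7.** *If $\alpha>A_\mu(q)$, there is a schedule with*
$$\mathbb P(\chi_k=1)<\mu_0,\qquad\tilde q_n>q,\qquad\sum_{k<n}\frac{\delta}{J(\tilde q_k)}<\alpha,$$
*in which every recorded number is quantized into finitely many intervals.*

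*Proof.* By continuation and slowing, there is a $\mu'$-flow with $0<\mu'<\mu_0$, with $Q(s)>q$, and with cost below $\alpha$. Take a small $\delta$ dividing $s$. Define
$$\tilde p_k=\frac1\delta\int_0^\delta p_{k\delta}K_r\,dr,\qquad\tilde\nu_k=\frac{\Gamma_{(k+1)\delta}-\Gamma_{k\delta}}\delta.$$
By (4),
$$\delta\,\tilde p_k(f)=\int_0^\delta K_rf(\pi_0)\,dr+\Gamma_{k\delta}(K_\delta f-f).$$
Hence $\tilde p_{k+1}=\tilde p_k-\tilde\nu_k+\tilde\nu_kK_\delta$. Lemma 1 says precisely that $\tilde\nu_k\le\tilde p_k$.

Start with $\lceil1/\mu'\rceil$ preliminary rounds, and observe the weight in one of them, chosen uniformly. Add noise to reduce its signal-to-noise ratio to a uniform value in $[0,\delta]$. The posterior based on this degraded observation has law $\tilde p_0$.

In main round $k$, observe with probability $d\tilde\nu_k/d\tilde p_k$, evaluated at this posterior, and update it. Its law before that round is $\tilde p_k$, by induction. The full record is at least as informative, and $\tilde p_k(m^2)\ge Q(k\delta)$. The total cost is therefore at most $O(\delta)+\sum_k\delta/J(Q(k\delta))$, which is below $\alpha$ for small $\delta$.

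Finally, quantize on increasingly fine and wide grids. Successively replace each $\chi_k$ by its most likely value given the quantized record. By induction, each original record is a limit in probability of functions of the quantized records. Every bounded function of it is thus approximable in $L^2$, so the new decision converges in probability to $\chi_k$. The lower limit of each new $\tilde q_k$ is at least the old value. A sufficiently fine grid preserves all the strict inequalities. ∎

### B. On-line Learning

**Proof of Theorem 1, part 2.** Run the schedule at every synapse, with independent private randomness. In round $k$, let $a_i$ be the conditional mean that the schedule assigns to the record of synapse $i$. Read $\lfloor\delta N/J(\tilde q_k)\rfloor$ examples. Each active synapse accumulates its coordinate of (6) and uses it as its observation.

To store the sum, round each term $\psi(h_j)z_{j,i}$ randomly and without bias to a multiple of $1/\ln N$. After normalization, the rounding error has mean square $o(1)$ per coordinate.

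Restrict the counters to $[-\sqrt N\ln N,\sqrt N\ln N]$. Conditionally on the past and on $W$, the summands are independent, their coordinate variances are bounded, and their mean vector has bounded norm. By Doob's inequality, the largest squared partial sum has expectation $O(N)$ on average over coordinates. Thus only $o(N)$ counters overflow, with probability tending to one.

Compare the actual records with ideal records that receive $\sqrt\delta\,W_i+G^0_i$ in each round. The ideal records are independent copies of the schedule. Suppose that the two agree at all but $o(N)$ synapses before round $k$. The law of large numbers gives
$$|a|^2/N\to\tilde q_k,\qquad a\cdot W/N\to\tilde q_k.$$
Hence $a$ is calibrated; if $\tilde q_k=0$, we take $a=0$. By Lemma 2, the new observations differ from the ideal ones by $o(1)$ at all but $o(N)$ active synapses. Grid boundaries have probability zero, so the records again agree at all but $o(N)$ synapses.

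It follows that the final vector $a$ has overlap tending to $\sqrt{\tilde q_n}>\sqrt q$. Also, for some $\mu''<\mu_0$, at most $\mu''N$ synapses are active in every round, with probability tending to one. The learner stops if this fails. The logarithm of its number of states is at most
$$O(N)+\mu''N\ln(3\sqrt N\ln^2N)\le N\ln L$$
for large $N$. It uses fewer than $\alpha N$ examples. ∎

### C. Perfect Learning

**Proof of Theorem 1, part 3.** If $\alpha<\alpha_c(\mu)$, then $\alpha<A_\mu(q)$ for some $q<1$, and part 1 applies.

Suppose that $\alpha>\alpha_1>\alpha_c(\mu)$, and let $\eta>0$ be small. Run the preceding algorithm on $\alpha_1N$ examples, with $q$ close to one. Since $|a-W|^2/N\to1-\tilde q_n$, clipping to the nearest letter leaves at most $\eta N$ errors, with probability tending to one. We may also assume $|W|/\sqrt N=1+o(1)$.

We remove these errors by clipped perceptron steps, similar to binary iterative hard thresholding [14]. Let $\eta_j=2^{-j}\eta\ge1/N$, and suppose that the current student has at most $\eta_jN$ errors. Let $\hat w$ and $w$ be the directions of student and teacher. With $n_j$ fresh examples, form
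$$V=\hat w+\frac{\sqrt{2\pi}}{n_j}\sum_tz^t\,\mathbf 1\{\hat w\cdot z^t<0\}.$$
Each summand equals $\frac12\xi\,[\operatorname{sign}(w\cdot\xi)-\operatorname{sign}(\hat w\cdot\xi)]$, so $\mathbb EV=w$.

A mistake has probability at most $C\sqrt{\eta_j}$. Conditioning on a mistake restricts only an angle in the plane of $w$ and $\hat w$, so each coordinate of $z$ remains sub-Gaussian with an absolute constant. Since $\sqrt{\eta_j}\ge N^{-1/2}$, Bernstein's inequality gives
$$\mathbb P\big(\sqrt N\,V_i\text{ is clipped to a wrong letter}\big)\le2\exp\Big(-\frac{c\,n_j}{N\sqrt{\eta_j}}\Big).$$
For $n_j=\lceil CN\sqrt{\eta_j}\ln(1/\eta_j)\rceil$, this is at most $\eta_j^2$. By Markov's inequality, the new student has more than $\eta_{j+1}N$ errors with probability at most $2\eta_j$. Repeat until the bound on the number of errors is below one. The total failure probability is at most $4\eta$.

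Rounding the summands to multiples of $1/N$ does not affect these estimates, and counters with $N^4$ states suffice with probability $1-o(1)$. Process the coordinates in a bounded number of groups of size at most $\mu_0N/10$, using fresh examples for each group and the same old student throughout a step. This fits in $L^N$ states.

The number of additional examples is $O_\mu(N\sqrt\eta\ln(1/\eta))$. For small $\eta$ it is below $(\alpha-\alpha_1)N$. Since $\eta$ is arbitrary, the optimal success probability tends to one. ∎

## VII. Large Synaptic Depth

Let $Q_1(t)=(K_tm^2)(\pi_0)$, which corresponds to observing every weight at all times.

**Theorem 2.** *For $\mu\ge1$,*
$$A_\mu(q)=\int_0^{Q_1^{-1}(q)}\frac{dt}{J(Q_1(t))},\qquad\alpha_c(\mu)=\alpha_c(1)<\infty.$$
*For $0<\mu<1$,*
$$A_1(q)<A_\mu(q)\le A_1(q)/\mu,\qquad\alpha_c(1)<\alpha_c(\mu)\le\alpha_c(1)/\mu.$$
*Finally, $A_0(q)=\infty$.*

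*Proof.* For any flow,
$$\frac d{dr}\,p_r(K_{t-r}m^2)=(\nu_r-p_r)(K_{t-r}\operatorname{var}^2)\le0.$$
Hence $Q\le Q_1$, and the flow $\nu=p$ is optimal when it is allowed. Estimating a weight by the nearest letter shows that $1-Q_1(t)$ decays exponentially. Thus $\alpha_c(1)<\infty$. Slowing this flow gives the upper bounds for $\mu<1$.

By (4), $p_t(|\pi-\pi_0|^2)\le Ct$. Since $\operatorname{var}(\pi_0)=1$, every $\mu$-flow satisfies
$$Q(t)=\Gamma_t(\operatorname{var}^2)\le\mu t+Ct^{3/2},$$
whereas $Q_1(t)=t+O(t^2)$. Consequently,
$$A_\mu(q)\ge\int_0^{Q_1^{-1}(q)}\frac{dt}{J(\min\{Q_1(t),\,\mu t+Ct^{3/2}\})}.$$
For $\mu<1$, the right side exceeds $A_1(q)$ by a positive amount that is nondecreasing in $q$. This proves both strict inequalities. For $\mu=0$, every flow has $Q=0$. ∎

The case $\mu\ge1$ is the Bayesian on-line evolution $dt/d\alpha=J(Q_1(t))$ of [5,6].

## VIII. The Ising Teacher

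For $\mathcal A=\{\pm1\}$, a posterior is determined by its mean $m=\tanh h$, and $\mathcal D=\frac12(1-m^2)^2\partial_m^2$. Let $Q_\mu(t)$ be the supremum of $Q(t)$ over all $\mu$-flows.

The *least-confident rule* with step $\delta$ starts from the point mass $p_0^\delta$ at $m=0$. It selects the part $\nu_k^\delta$ of $p_k^\delta$ of mass $\mu$ with the smallest $|m|$, breaking ties at random, and sets
$$p_{k+1}^\delta=p_k^\delta-\nu_k^\delta+\nu_k^\delta K_\delta.\tag{21}$$
In terms of the precursor, a selected synapse is updated by $h_i\leftarrow h_i+\sqrt\delta\,U_i$. The other synapses are left alone. A related rule, pushing the laggard, solves Aldous's "up the river" problem [15].

**Theorem 3.** *For the Ising teacher and $0<\mu\le1$,*
$$0\le Q_\mu(k\delta)-p_k^\delta(m^2)\le Ck\delta^2\quad\text{for all }k.\tag{22}$$
*The optimal learning curve and threshold are*
$$A_\mu(q)=\int_0^{Q_\mu^{-1}(q)}\frac{dt}{J(Q_\mu(t))},\qquad\alpha_c(\mu)=\int_0^\infty\frac{dt}{J(Q_\mu(t))}.\tag{23}$$
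*For $\mu<1$ we have $\alpha_c(\mu)<\alpha_c(1)/\mu$. Moreover,*
$$\lim_{\mu\downarrow0}\mu\,\alpha_c(\mu)=\int_0^\infty\frac{\tanh h+h\operatorname{sech}^2h}{J(\tanh^2h)}\,dh.\tag{24}$$

*Proof.* Call a bounded function *central* if it is nonnegative, even and nonincreasing in $|m|$. Under $K_\delta$, the transition density of $|h|$, as a function of the new value $h'$, is proportional to
$$\cosh(h')\,e^{-h'^2/(2\delta)}\cosh(hh'/\delta).$$
This family has monotone likelihood ratios in $|h|$. Hence $K_\delta$ preserves central functions.

Put $\Gamma_k^\delta=\delta\sum_{j<k}\nu_j^\delta$. For the indicator $f$ of a symmetric interval containing zero, $\nu_k^\delta(f)=\min\{\mu,p_k^\delta(f)\}$. Summing (21) therefore gives
$$\Gamma_{k+1}^\delta(f)=\min\big\{\Gamma_k^\delta(f)+\mu\delta,\ \Gamma_k^\delta(K_\delta f)+\delta\big\}.$$
By Lemma 1, the measures $\Gamma_{k\delta}$ of any $\mu$-flow satisfy the same relation with "$\le$". Central functions are positive mixtures of these indicators. Induction on $k$ thus gives
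$$\Gamma_{k\delta}(f)\le\Gamma_k^\delta(f)\quad\text{for every central }f.$$

Take $f=(1-m^2)^2$. The left side is $Q(k\delta)$. Since $K_\delta m^2-m^2=\delta f+O(\delta^2)$, the right side is $p_k^\delta(m^2)+O(k\delta^2)$. Conversely, the least-confident rule is itself a $\mu$-flow when its observations are made continuously within each round. This proves (22).

All the functions $Q$ are $1$-Lipschitz, so those of the least-confident rule converge to $Q_\mu$ locally uniformly. By continuation and $Q_\mu\le Q_1<1$, the function $Q_\mu$ increases strictly to one. No flow reaches $q$ before $Q_\mu^{-1}(q)$, and none has a smaller integrand in (5) than $1/J(Q_\mu)$. The least-confident rule attains these bounds as $\delta\to0$. This proves (23).

Uniform selection gives $Q_\mu(t)\ge Q_1(\mu t)$. If $\mu<1$, switch at time $1$ from uniform selection to the least confident fraction. This strictly increases $Q'$, because $|m|$ is not constant. The inequality is therefore strict on an interval, and (23) gives $\alpha_c(\mu)<\alpha_c(1)/\mu$.

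For (24), define $Q_*$ by $Q_*(h\tanh h)=\tanh^2h$. The function
$$F(m)=m\operatorname{artanh}m=\sum_{j\ge1}\frac{m^{2j}}{2j-1}$$
satisfies $\mathcal DF=1$. Its partial sums $F_n$ are convex in $m^2$ and satisfy $\mathcal DF_n\le1$. Equation (4) and Jensen's inequality give $F(\sqrt{Q(t)})\le\mu t$. Hence $Q_\mu(t/\mu)\le Q_*(t)$.

For the reverse bound, choose $b$ with $b\tanh b<t$. Observing a weight until $|h|=b$, as in Wald's sequential test [16], takes mean time $F(\tanh b)=b\tanh b$. Start this test at a uniform time in $[0,b\tanh b/\mu]$. The probability of observation at any time is at most $\mu$. As $\mu\to0$, the test has ended by time $t/\mu$ with probability tending to one.

It follows that $Q_\mu(t/\mu)\to Q_*(t)$. Since $Q_\mu(t/\mu)\ge Q_1(t)$, dominated convergence in (23) proves (24). ∎

Numerically, the constant in (24) is about $2.1$. Uniform selection would give $\alpha_c(1)\approx4.4$. At small $\mu$, choosing synapses by confidence thus saves about half of the examples.

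## IX. Conclusions

For Gaussian inputs and a fixed teacher alphabet, a memory of depth $N^{\mu/2}$ with $0<\mu\le1$ has the same optimal learning curve as a continuous precursor restricted to a movable fraction $\mu$ of the synapses. No encoding of the memory does better at leading order. This equivalence gives the threshold for perfect learning and the crossover at $\mu=1$.

Several questions remain open. The algorithms share memory among synapses, so for rules that keep each synapse's states separate, only our lower bound applies. The theorems determine the exponent of the crossover but do not count the states needed within the factor $N^{o(1)}$. Finally, for alphabets with three or more letters, the optimum is characterized by (5), but we do not know whether one selection rule is optimal for all target overlaps.
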